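\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\BC}{BC}

\title{The cost of certifying states and Hamiltonians\\ with single-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

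\begin{document}
\maketitle

\begin{abstract}
We study how much harder certification becomes when no entangling operation is trusted. Gupta, He, and O'Donnell showed that adaptive single-qubit measurements certify any $n$-qubit pure state to infidelity $\varepsilon$ from $\cO(n/\varepsilon)$ copies, and left open whether the dependence on $n$ can be removed. We prove that it cannot. For every sufficiently large $n$ there is a pure target such that, for all $\varepsilon\le1/2$, single-qubit measurements need $\Omega(\sqrt{n/\log n}/\varepsilon)$ copies to distinguish it from a certain mixed state of infidelity at least $\varepsilon$. The bound allows weak and repeated measurements, in any adaptive order across the copies. Thus Hamiltonian certification through a general-purpose state test carries a polynomial overhead in $n$. We then show how to avoid this overhead. Traceless Hamiltonians of operator norm at most $\Lambda$, local or not, can be certified to normalized Frobenius distance $\varepsilon$ in total evolution time $\cO(\Lambda\log n/\varepsilon^2)$, using product inputs, uninterrupted forward evolution, and adaptive single-qubit measurements. The previous bound in this model was $\cO(\Lambda n/\varepsilon^2)$. Both results count quantum resources only and leave classical computation unrestricted.
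\end{abstract}

\tableofcontents

\section{Introduction}

To certify a quantum device is to check that it meets a known specification. The specification may be a state that the device should prepare or a Hamiltonian that it should implement. In both cases certification can be far cheaper than learning, and with ideal equipment its cost need not grow with the number $n$ of qubits. A pure state $\psi$ is certified to infidelity $\varepsilon$ by measuring the projector $\proj\psi$ on $\cO(1/\varepsilon)$ copies. For dynamics, Lee and Shin~\cite{LS25} proved that a Hamiltonian of constant locality can be certified to normalized Frobenius distance $\varepsilon$ with $\cO(1/\varepsilon)$ forward evolution time; see also~\cite{GJW25,BCE26}.

\medskip
These tests ask a great deal of the verifier. Measuring $\proj\psi$ typically means undoing the preparation of $\psi$. The protocol of Lee and Shin needs a trusted simulation of the target Hamiltonian and ends with a Bell measurement. When entangling operations are the very thing in doubt, one would like to rely on single-qubit operations alone.

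\medskip
Huang, Preskill, and Soleimanifar~\cite{HPS24} showed that single-qubit measurements certify almost all pure states from polynomially many copies. Gupta, He, and O'Donnell~\cite{GHO25} extended this to every pure state, with $\cO(n/\varepsilon)$ copies. Flammia et al.~\cite{FKM26} used that test as a subroutine to certify Hamiltonians, and their evolution time inherits its factor $n$. Whether this factor can be avoided was left open in~\cite{GHO25} and raised again in~\cite[Section~1.2]{FKM26}. It can be avoided for stabilizer states~\cite{PLM18} and for all but an exponentially small fraction of pure states~\cite{CLS26}. This leaves the worst case:

\begin{center}
\emph{Can single-qubit measurements certify every target at a cost\\ that does not grow with the number of qubits?}
\end{center}

We answer this question negatively for states, with a polynomial lower bound. For Hamiltonians we reduce the overhead from $n$ to $\log n$. In the two problems below, a \emph{single-qubit protocol} is any finite adaptive sequence of operations and measurements, each acting on one qubit of one copy (Definition~\ref{def:protocol}).

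\begin{problem}[State certification]\label{prob:state}
Given a description of an $n$-qubit pure state $\psi$ and $M$ copies of an unknown, possibly mixed, state $\rho$, use a single-qubit protocol to output \textsf{ACCEPT} if $\rho=\proj\psi$ and \textsf{REJECT} if $\bra\psi\rho\ket\psi\le1-\varepsilon$, with error probability at most $\delta$. The cost is $M$.
\end{problem}

\begin{problem}[Hamiltonian certification]\label{prob:ham}
Let $H$ and $H_0$ be traceless $n$-qubit Hamiltonians of operator norm at most $\Lambda$, with $H_0$ known. An experiment prepares a product state, applies $e^{-itH}$ for some $t>0$, and runs a single-qubit protocol. Output \textsf{ACCEPT} if $H=H_0$ and \textsf{REJECT} if $\|H-H_0\|_F\ge\varepsilon$, with error probability at most $\delta$. The cost is the sum of the evolution times.
\end{problem}

\subsection{Main results}

Our main theorem is a lower bound for Problem~\ref{prob:state}.

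\begin{theorem}[Polynomially many copies are necessary]\label{thm:lower}
There are universal constants $c,n_0>0$ with the following property. For every $n\ge n_0$ there is an $n$-qubit pure state $\psi$ such that, for all $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/3]$, solving Problem~\ref{prob:state} for $\psi$ requires
\[
M\ \ge\ c\,\sqrt{\frac{n}{\log n}}\cdot\frac{\log(1/\delta)}{\varepsilon}.
\]
\end{theorem}

The upper bound of~\cite{GHO25} is $\cO(n\log(1/\delta)/\varepsilon)$. Hence the dependence on $\varepsilon$ and $\delta$ is tight, and the worst-case overhead of single-qubit measurements is $n^{\Theta(1)}$. We do not determine the exponent, which lies between $1/2$ and $1$. The result is asymptotic, and our $n_0$ is very large.

The same construction gives a form of data hiding in which one of the two states is pure.

\begin{corollary}[Hiding against a pure state]\label{cor:hiding}
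For all sufficiently large $n$ there are an $n$-qubit pure state $\psi$ and a mixed state $\rho$ with $\bra\psi\rho\ket\psi=\cO(n^{-2})$ such that, for every single-qubit protocol on one copy, their outcome distributions have total variation distance $\cO(n^{-1/4}\log^{3/4}n)$.
\end{corollary}

By Theorem~\ref{thm:lower}, no test that works for all states can reduce the overhead in~\cite{FKM26} below order $\sqrt{n/\log n}$ through its worst-case guarantee. However, a short evolution keeps a product input close to where it started. We show that every target within distance $1/100$ of a product state has a test with only logarithmic overhead (Proposition~\ref{pro:near}). This yields our second theorem.

\begin{theorem}[Logarithmic overhead for Hamiltonians]\label{thm:upper}
For $n\ge2$, $0<\varepsilon\le2\Lambda$, and $\delta\in(0,1/3]$, Algorithm~\ref{alg:main} solves Problem~\ref{prob:ham} with total evolution time
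\[
\cO\!\left(\frac{\Lambda\,\log n\,\log(1/\delta)}{\varepsilon^2}\right).
\]
It never rejects when $H=H_0$. In each experiment it measures every qubit once, in an adaptively chosen basis.
\end{theorem}

No locality or sparsity is assumed. For small constant $\delta$ and small $\varepsilon/\Lambda$, every algorithm with forward access needs time $\Omega(\min\{\Lambda/\varepsilon^2,\,2^{n/2}/\varepsilon\})$, even with ancillas and arbitrary control~\cite[Theorem~1.2]{ACC26}; see also~\cite{ELZ26}. In that regime Theorem~\ref{thm:upper} is optimal up to the factor $\log n$ whenever $\varepsilon\ge2^{-n/2}\Lambda$. We do not claim that the measurement bases can be computed efficiently.

\subsection{Technical overview}

We first describe the lower bound, in which the verifier is forced to learn something that it would rather not know.

\paragraph{Learning a label erases its phase.}
The target is a superposition of almost orthogonal states $\Phi_q$, indexed by a discretized Gaussian label $q\in\R^d$. The $\ell$-th alternative multiplies $\Phi_q$ by $e^{iq_\ell}$. If the early measurement outcomes reveal $q_\ell$ accurately, this factor becomes almost a global phase, and later measurements can barely detect it. The verifier can always protect one chosen coordinate. Our goal is to prevent it from protecting more than a constant number of them.

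\paragraph{Every qubit leaks the label.}
In the state $\Phi_q$, qubit $j$ has a short Bloch vector $r_j(q)\in\R^3$ that is a random linear function of $q$. Whichever axis $m_j$ the verifier measures, it obtains a noisy value of $m_j\cdot r_j(q)$. We show that after a small constant fraction of the qubits has been measured, these linear functions probe all but two directions of $\R^d$ strongly. This holds simultaneously for all choices of qubits and axes (Proposition~\ref{pro:matrices}).

\paragraph{Log-concavity handles adaptivity.}
Leaking information is not enough, because a posterior supported on two distant labels would keep many phases visible. Here the likelihood is $\prod_j(1+m_j\cdot r_j(q))$, which is log-concave in $q$ for every transcript. The Brascamp--Lieb inequality then bounds the total posterior variance by $\cO(1+d^2\log n/n)$. For $d\approx\sqrt{n/\log n}$ this is a constant, compared with the prior value $d$ (Proposition~\ref{pro:posterior}).

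\paragraph{A code makes the target pure.}
This likelihood describes independent mixed qubits. If we purified them with extra qubits, the verifier could measure those first. Instead, we encode the label in a nondegenerate quantum code of linear distance and apply a weak filter $(I+r_j(q)\cdot\sigma)^{1/2}$ to every physical qubit. The result is pure. It behaves like the mixed product state for long enough that the label has already leaked (Proposition~\ref{pro:hard}).

\paragraph{Isolating one excitation.}
For the upper bound, let the target be close to $\ket{0^n}$. We choose a random set $A$ at one of $\cO(\log n)$ densities, so that a given error string has a good chance of containing exactly one $1$ in $A$. We measure the other qubits in bases that keep the conditional target close to $\ket{0^A}$. A small product rotation then cancels all of its amplitudes of Hamming weight one, and we reject if we see an outcome of that weight.

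\subsection{Related work and our contributions}

\paragraph{State certification.}
The closest work is~\cite{GHO25}. Besides the $\cO(n/\varepsilon)$ upper bound, it proves an exponential lower bound for \emph{nonadaptive} single-qubit measurements. For typical states, the overhead of~\cite{HPS24} was reduced to polylogarithmic in~\cite{CLSW26} and to a constant in~\cite{CLS26}. Li and Zhu~\cite{LZ25} had given numerical evidence for a constant overhead on random states. To our knowledge, no lower bound growing with $n$ was known for unrestricted adaptive single-qubit measurements.

\paragraph{Local discrimination and data hiding.}
Any two orthogonal pure states can be distinguished perfectly by adaptive local measurements~\cite{WSHV00}, so a lower bound must use many alternatives. Pairs of highly mixed states can be almost indistinguishable locally~\cite{DLT02}. For a fixed number of parties, however, local measurements achieve a bias proportional to the Hilbert--Schmidt distance~\cite{MWW09,LW13}. Corollary~\ref{cor:hiding} therefore requires a growing number of parties. The idea of stopping a local protocol partway and examining its product effect goes back to Bennett et al.~\cite{BDF99}; see also~\cite{CLMO13}. What we add is the combination of filtered code states with log-concave posteriors.

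\paragraph{Hamiltonian certification.}
The protocols with no dependence on $n$ in~\cite{GJW25,LS25,BCE26} use trusted multi-qubit operations. Flammia et al.~\cite{FKM26} solve Problem~\ref{prob:ham} in time $\cO(\Lambda n/\varepsilon^2)$. Their test also tolerates deviations of order $\varepsilon/\sqrt n$, and they analyze its classical cost. We keep their reduction to state certification on random product inputs and replace the state test. Shin and Tong~\cite{ST26} achieve $\widetilde{\cO}(n^{3/2}/\varepsilon)$ with single-qubit operations, assuming constant locality and allowing gates during the evolution. That bound is incomparable with ours.

Our test uses three known ideas: bases that balance two outcomes~\cite{WSHV00,GHO25}, random isolation at dyadic scales~\cite{VV86}, and a product basis in which single-excitation amplitudes vanish~\cite{CHS00}, familiar in chemistry as Brillouin's theorem.

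\subsection{Open problems}

\paragraph{The optimal exponent.}
Our variance bound is constant only for $d=\cO(\sqrt{n/\log n})$. Can Bloch vectors that depend nonlinearly on the label give a lower bound of $n^{1-o(1)}$, or do $\widetilde{\cO}(\sqrt n/\varepsilon)$ copies always suffice?

\paragraph{Physically structured targets.}
The hard state is built from a code of linear distance. We do not know whether similar bounds hold for states produced by short evolutions under all-to-all two-body Hamiltonians.

\paragraph{The remaining logarithm.}
The factor $\log n$ in Theorem~\ref{thm:upper} is the price of guessing the weight of the error. It remains to decide whether it is necessary, and whether the test can be made computationally efficient for sparse $H_0$.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are natural unless a base is shown. For vectors, $|\cdot|$ and $\|\cdot\|$ denote the Euclidean norm. For an $n$-qubit operator $X=\sum_Px_PP$, expanded in Pauli strings, the normalized Frobenius norm is
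\[
\|X\|_F=\big(2^{-n}\Tr X^\dagger X\big)^{1/2}=\Big(\sum_P|x_P|^2\Big)^{1/2}.
\]
We write $\|\cdot\|_{\mathrm{Frob}}$ for the unnormalized Frobenius norm, $\|\cdot\|_\op$ for the operator norm, $|P|$ for the weight of $P$, and $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ for the Pauli matrices.

\subsection{Single-qubit protocols}

\begin{definition}[Single-qubit protocol]\label{def:protocol}
A single-qubit protocol on $N$ qubits is a finite rooted tree. Each node $\omega$ carries nonzero positive semidefinite $2\times2$ matrices $E_{\omega,1},\dots,E_{\omega,N}$, all equal to $I$ at the root. For each internal node $\omega$ there is a qubit $j$ such that the children of $\omega$ agree with $\omega$ on all other qubits, and their $j$-th matrices sum to $E_{\omega,j}$. On input $\tau$, the protocol outputs the leaf $\omega$ with probability $\Tr(\tau\bigotimes_jE_{\omega,j})$. Its decision is a function of the leaf.
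\end{definition}

Every finite protocol of local operations and classical communication among $N$ parties holding one qubit each has this form. Indeed, take $E_{\omega,j}=K^\dagger K$, where $K$ is the product of the Kraus operators applied by party $j$ so far. Random choices, weak measurements, and repeated measurements are all included. For $M$ copies we have $N=nM$, and the protocol may move freely among the copies.

A \emph{product effect} is a tensor product of nonzero positive semidefinite $2\times2$ matrices. On $n$ qubits it is a positive multiple of a unique operator
\[
E_m=\bigotimes_{j=1}^n(I+m_j\cdot\sigma),\qquad m_j\in\R^3,\quad|m_j|\le1.
\]
We define its \emph{strength} to be $\str(E)=\str(m)=\sum_j|m_j|^2$. For a protocol that measures each qubit once in an orthonormal basis, this is the number of qubits measured so far.

\subsection{Useful lemmas}

For distributions $P,Q$ on a finite set, let $\BC(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}$ be the Bhattacharyya coefficient. The following facts are standard consequences of the Cauchy--Schwarz inequality.

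\begin{lemma}[Bhattacharyya coefficient]\label{lem:bc}
Merging outcomes cannot decrease $\BC(P,Q)$, and the total variation distance is at most $\sqrt{1-\BC(P,Q)^2}$. In particular, if some test distinguishes $P$ from $Q$ with both error probabilities at most $\delta<1/2$, then $\BC(P,Q)^2\le4\delta(1-\delta)$.
\end{lemma}

\begin{lemma}[Brascamp--Lieb inequality~\cite{BL76}]\label{lem:bl}
Let $K\subset\R^d$ be a convex body and let $B$ be a positive definite matrix. Suppose that $V$ is twice continuously differentiable near $K$ and $\nabla^2V\succeq B$ on $K$. Then the probability measure on $K$ with density proportional to $e^{-V}$ has covariance matrix at most $B^{-1}$.
\end{lemma}

The next lemma is a case of the quantum Gilbert--Varshamov bound~\cite{CRSS97}. We include its short proof in Appendix~\ref{app:code}.

\begin{lemma}[Nondegenerate codes]\label{lem:code}
For sufficiently large $n$ there are at least $2^{n/2}$ orthonormal $n$-qubit vectors $\ket{R_x}$ such that $\bra{R_x}P\ket{R_y}=0$ for all $x,y$ and all Pauli strings $P$ with $1\le|P|\le n/20$.
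\end{lemma}

\section{Lower bound for state certification}\label{sec:lower}

Throughout this section we set
\begin{equation}\label{eq:constants}
\zeta=48^{-20},\qquad a=\zeta/21,\qquad\gamma=a^2,\qquad d=\Big\lfloor\sqrt{n/\log n}\Big\rfloor,
\end{equation}
and assume that $n$ exceeds a sufficiently large universal constant. We make no attempt to optimize these values.

\subsection{A sufficient condition for indistinguishability}

Every complete measurement of a copy passes through a product effect of intermediate strength. It suffices to show that the target and its alternatives look almost the same after any such effect.

\begin{lemma}[Sufficient condition]\label{lem:sufficient}
Let $\psi$ and $\psi_\ell$ be finitely many $n$-qubit unit vectors, let $\pi$ be a probability distribution on the indices $\ell$, and put $\rho=\sum_\ell\pi_\ell\proj{\psi_\ell}$. Let $0<s\le n$ and $0\le\eta<1$. Suppose that every product effect $E$ with $s\le\str(E)\le s+1$ satisfies
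\begin{equation}\label{eq:sufficient}
\sum_\ell\pi_\ell\,|\bra\psi E\ket{\psi_\ell}|^2\ \ge\ (1-\eta)\bra\psi E\ket\psi^2.
\end{equation}
Then, for every single-qubit protocol, the outcome distributions $P$ on $\proj\psi^{\otimes M}$ and $Q$ on $\rho^{\otimes M}$ satisfy
\[
\BC(P,Q)^2\ge(1-\eta)^M.
\]
\end{lemma}

\begin{proof}
Extend the tree by splitting each matrix at each leaf according to its spectral decomposition, one qubit at a time. By Lemma~\ref{lem:bc}, it is enough to prove the bound for the extended protocol.

Let $E^c_\omega$ be the product effect on copy $c$ at node $\omega$. Along any path from the root to a leaf, its strength starts at $0$, ends at $n$, and changes by at most $1$ in each step. We say that copy $c$ \emph{crosses} at the first node where its strength is at least $s$. At that node the effect satisfies~\eqref{eq:sufficient}.

Define a scalar and a vector, both linear in $E$:
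\[
p(E)=\bra\psi E\ket\psi,\qquad z(E)=\big(\sqrt{\pi_\ell}\,\bra\psi E\ket{\psi_\ell}\big)_\ell.
\]
For $E\succeq0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\|z(E)\|^2\le p(E)\Tr(\rho E).
\end{equation}

We now attach a complex weight $w_c(\omega)$ to each copy and node. If copy $c$ has not crossed at or before $\omega$, let $w_c(\omega)=p(E^c_\omega)$. Otherwise, let $F$ be its effect at the crossing node, and put
\[
w_c(\omega)=\frac{p(F)}{\|z(F)\|^2}\,\big\langle z(F),z(E^c_\omega)\big\rangle,
\]
where the inner product is linear in its second argument. If $p(F)=0$, this weight is defined to be $0$. If $p(F)>0$, then $z(F)\ne0$ by~\eqref{eq:sufficient}. The two formulas agree at the crossing node itself.

Let $w(\omega)=\prod_cw_c(\omega)$. In passing from a node to its children, only one copy $c$ is affected. On the node and on all its children, $w_c$ is given by the same linear function of $E^c$. Therefore the weights of the children sum to the weight of the node. Since the root has weight $1$, the weights of the leaves sum to $1$.

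At a leaf every copy has crossed. By~\eqref{eq:sufficient} and~\eqref{eq:cs},
\[
|w_c(\omega)|\le\frac{\|z(E^c_\omega)\|}{\sqrt{1-\eta}}\le\sqrt{\frac{p(E^c_\omega)\Tr(\rho E^c_\omega)}{1-\eta}}.
\]
Multiplying over the copies and summing over the leaves gives
\[
1\le\sum_\omega|w(\omega)|\le(1-\eta)^{-M/2}\sum_\omega\sqrt{P(\omega)Q(\omega)}.\qedhere
\]
\end{proof}

\subsection{Random linear Bloch vectors}

We next choose the way in which each qubit depends on the label.

\begin{proposition}[At most two directions can be avoided]\label{pro:matrices}
There is a universal constant $\kappa>0$ such that, for all sufficiently large $n$, there are matrices $G_1,\dots,G_n\in\R^{3\times d}$ with the following properties.
\begin{enumerate}
\item For every $j$, $\|G_j\|_{\mathrm{Frob}}\le2\sqrt d$.
\item Whenever $|m_j|\le1$ for all $j$ and $\str(m)\ge\gamma n$, the matrix
\[
S(m)=\sum_{j=1}^nG_j^{\mathsf T}m_jm_j^{\mathsf T}G_j
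\]
has at most two eigenvalues smaller than $\kappa n$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
The complete argument is in Appendix~\ref{app:matrices}. Take independent Gaussian entries. On a fixed three-dimensional subspace, most $G_j$ restrict to well-conditioned $3\times3$ matrices, so no choice of $m_j$ can make their contribution small. This fails with probability $e^{-\Omega(n)}$, and a net of such subspaces has size only $e^{\cO(d\log d)}$.
\end{proof}

Fix such matrices and define
\[
\beta=\frac{a}{4\sqrt{d\log n}},\qquad r_j(q)=\beta G_jq,\qquad
K=\big\{q\in[-n,n]^d:\ |r_j(q)|\le a\text{ for all }j\big\}.
\]
The set $K$ is a convex body. For a standard Gaussian $q\in\R^d$ and any row $g$ of any $G_j$, we have $|g\cdot q|\le2|g|\sqrt{\log n}$ except with probability $2n^{-2}$. If this holds for all $3n$ rows, then $|G_jq|\le4\sqrt{d\log n}$ for all $j$. Including the negligible probability of leaving $[-n,n]^d$, we obtain
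\begin{equation}\label{eq:K}
\Pr[q\notin K]\le7/n.
\end{equation}

\subsection{Concentration of every posterior}

Partition $K$ by a cubic grid of side $n^{-2}$, and let $\mathcal X$ be the set of cells of positive volume. Then
\[
|\mathcal X|\le(2n^3+1)^d\le2^{n/2}.
\]
For each cell $x$, choose a point $q^x\in x$, and let $p_x$ be the probability of $x$ under the standard Gaussian conditioned on $K$. Define the likelihood, its average, and the posterior by
\[
L_m(q)=\prod_{j=1}^n\big(1+m_j\cdot r_j(q)\big),\qquad
Z_m=\sum_xp_xL_m(q^x),\qquad
\mu_m(x)=\frac{p_xL_m(q^x)}{Z_m}.
\]
On $K$, each factor of $L_m$ lies in $[1/2,2]$. In particular, $Z_m\ge2^{-n}$.

\begin{proposition}[Bounded total variance]\label{pro:posterior}
There is a universal constant $C_1$ such that, whenever $|m_j|\le1$ for all $j$ and $\str(m)\ge\gamma n$, there is a point $\bar q\in\R^d$ with
\[
\sum_x\mu_m(x)\,|q^x-\bar q|^2\le C_1.
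\]
\end{proposition}

\begin{proof}
\textit{Continuous posterior.}
Let $\nu$ be the probability measure on $K$ with density proportional to $e^{-V}$, where $V(q)=|q|^2/2-\log L_m(q)$. Let $\bar q$ be its mean. On $K$,
\[
\nabla^2V(q)=I+\beta^2\sum_j\frac{G_j^{\mathsf T}m_jm_j^{\mathsf T}G_j}{(1+m_j\cdot r_j(q))^2}\ \succeq\ I+\frac{\beta^2}{4}S(m).
\]
Apply Lemma~\ref{lem:bl} and take the trace. By Proposition~\ref{pro:matrices},
\[
\int|q-\bar q|^2\,d\nu\ \le\ 2+\frac{4d}{\beta^2\kappa n}\ =\ 2+\frac{64\,d^2\log n}{a^2\kappa n}\ \le\ 2+\frac{64}{a^2\kappa}\ =:\ C_0.
\]

\medskip\noindent\textit{Discretization.}
For $q$ in the cell $x$ we have $|q-q^x|\le\sqrt d/n^2$. Since $\beta\|G_j\|_\op\le1$, the function $\log L_m$ is $2n$-Lipschitz on $K$. Hence
\[
|\log L_m(q)-\log L_m(q^x)|\le2\sqrt d/n\le\log2.
\]
Comparing numerators and normalizing constants gives $\mu_m(x)\le4\nu(x)$. Therefore
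\[
\sum_x\mu_m(x)|q^x-\bar q|^2\le4\int\big(2|q-\bar q|^2+2d/n^4\big)\,d\nu\le8C_0+1.\qedhere
\]
\end{proof}

\subsection{Realizing the likelihood with a pure state}

Assign a distinct code vector $\ket{R_x}$ from Lemma~\ref{lem:code} to each $x\in\mathcal X$, and define
\[
T_j(x)=\big(I+r_j(q^x)\cdot\sigma\big)^{1/2},\qquad
\ket{\Phi_x}=\Big(\bigotimes_{j=1}^nT_j(x)\Big)\ket{R_x}.
\]
The next lemma shows that effects of small strength see the likelihood $L_m$, and see essentially no interference between different labels.

\begin{lemma}[Filtered code states]\label{lem:filter}
If $\str(m)\le4\gamma n$, then for all $x,y\in\mathcal X$,
\[
\big|\bra{\Phi_x}E_m\ket{\Phi_y}-\mathbf 1[x=y]\,L_m(q^x)\big|\le16^{-n}.
\]
\end{lemma}

\begin{proof}
The matrix element equals $\bra{R_x}\bigotimes_jO_j\ket{R_y}$, where
\[
O_j=T_j(x)(I+m_j\cdot\sigma)T_j(y)=o_{j,0}I+\sum_{k=1}^3o_{j,k}\sigma_k.
\]
Put $h_j=\sum_{k=1}^3|o_{j,k}|$.

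\medskip\noindent\textit{Size of the coefficients.}
We have $\|T_j(x)-I\|_\op\le a$ and $\|T_j(x)\|_\op^2\le1+a$. Since $I+m_j\cdot\sigma$ is positive semidefinite with trace $2$, it follows that $|o_{j,0}|\le1+a\le2$. Also, $\|O_j-I\|_\op\le3a+2|m_j|$, and this quantity bounds each $|o_{j,k}|$ with $k\ge1$. By Cauchy--Schwarz, $\sum_j|m_j|\le2\sqrt\gamma\,n=2an$. Hence
\begin{equation}\label{eq:hsum}
\sum_jh_j\le9an+12an=\zeta n.
\end{equation}

\medskip\noindent\textit{Low weights.}
Expand $\bigotimes_jO_j$ in Pauli strings. The identity string contributes $\mathbf 1[x=y]\prod_jo_{j,0}$. When $x=y$,
\[
o_{j,0}=\tfrac12\Tr\big[(I+m_j\cdot\sigma)(I+r_j(q^x)\cdot\sigma)\big]=1+m_j\cdot r_j(q^x),
\]
so this contribution is $\mathbf 1[x=y]L_m(q^x)$. Strings of weight between $1$ and $n/20$ contribute nothing, by Lemma~\ref{lem:code}.

\medskip\noindent\textit{High weights.}
The total contribution of the remaining strings has absolute value at most
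\[
\sum_{\substack{D\subseteq[n]\\|D|>n/20}}2^{n-|D|}\prod_{j\in D}h_j
\ \le\ \zeta^{n/20}\prod_{j=1}^n\Big(2+\frac{h_j}{\zeta}\Big)
\ \le\ \zeta^{n/20}\,3^n=16^{-n}.
\]
The first inequality uses $\zeta^{|D|}\le\zeta^{n/20}$. The second follows from~\eqref{eq:hsum} and the arithmetic--geometric mean inequality.
\end{proof}

For a function $f:\mathcal X\to\C$ of modulus one, let
\[
\ket{\Psi_f}=\sum_x\sqrt{p_x}\,f(x)\ket{\Phi_x}.
\]
Our target $\psi$ is the normalization of $\Psi_1$, where $1$ denotes the constant function. Given $\lambda\in[1,\log n]$ and $\ell\in[d]$, let $\psi_\ell$ be the normalization of $\Psi_{f_\ell}$, where
\[
f_\ell(x)=\exp(i\lambda q^x_\ell).
\]
The target does not depend on $\lambda$.

\begin{proposition}[The hard family]\label{pro:hard}
There is a universal constant $C_2$ such that the following statements hold for all sufficiently large $n$ and all $\lambda\in[1,\log n]$.
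\begin{enumerate}
\item For every $\ell\in[d]$, $|\braket{\psi|\psi_\ell}|\le e^{-\lambda^2/2}+C_2/n$.
\item Every product effect $E$ with $\gamma n\le\str(E)\le\gamma n+1$ satisfies
\[
\frac1d\sum_{\ell=1}^d|\bra\psi E\ket{\psi_\ell}|^2\ \ge\ \Big(1-\frac{C_2\lambda^2}{d}\Big)\bra\psi E\ket\psi^2.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\str(m)\le4\gamma n$. Summing Lemma~\ref{lem:filter} over $x,y$ introduces an error of at most $(\sum_x\sqrt{p_x})^2\,16^{-n}\le|\mathcal X|\,16^{-n}\le8^{-n}$. Since $Z_m\ge2^{-n}$, all $f,g$ of modulus one satisfy
\begin{equation}\label{eq:gram}
\left|\frac{\bra{\Psi_f}E_m\ket{\Psi_g}}{Z_m}-\E_{\mu_m}[\bar fg]\right|\le4^{-n}.
\end{equation}

First take $m=0$, so that $E_m=I$, $Z_m=1$, and $\mu_m=p$. Then every $\Psi_f$ has squared norm within $4^{-n}$ of $1$, and
\[
\braket{\psi|\psi_\ell}=\sum_xp_xe^{i\lambda q^x_\ell}+\cO(4^{-n}).
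\]
By~\eqref{eq:K} and the size of the cells, the sum differs from the Gaussian characteristic function $e^{-\lambda^2/2}$ by at most $14/n+\lambda/n^2$. This proves the first statement.

The second statement is unchanged when $E$ is rescaled, so take $E=E_m$. For large $n$ we have $\gamma n+1\le4\gamma n$, and~\eqref{eq:gram} gives
\[
\frac{|\bra\psi E_m\ket{\psi_\ell}|^2}{\bra\psi E_m\ket\psi^2}=\big|\E_{\mu_m}f_\ell\big|^2+\cO(4^{-n}).
\]
Let $\bar q$ be the point from Proposition~\ref{pro:posterior}. Since $|f_\ell|=1$, the variance of $f_\ell$ is
\[
1-\big|\E_{\mu_m}f_\ell\big|^2\ \le\ \E_{\mu_m}\big|f_\ell-e^{i\lambda\bar q_\ell}\big|^2\ \le\ \lambda^2\sum_x\mu_m(x)(q^x_\ell-\bar q_\ell)^2.
\]
The right-hand sides sum over $\ell$ to at most $C_1\lambda^2$. Dividing by $d$ and absorbing the $\cO(4^{-n})$ term completes the proof.
\end{proof}

\subsection{Putting everything together}

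\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\lambda=1$. Since $e^{-1}<1/2$, Proposition~\ref{pro:hard} gives $|\braket{\psi|\psi_\ell}|^2\le1/2$ for large $n$. Thus the state
\[
\rho=(1-2\varepsilon)\proj\psi+\frac{2\varepsilon}{d}\sum_{\ell=1}^d\proj{\psi_\ell}
\]
satisfies $\bra\psi\rho\ket\psi\le1-\varepsilon$ and must be rejected.

Put $\psi_0=\psi$. By Proposition~\ref{pro:hard}, this mixture satisfies~\eqref{eq:sufficient} with $s=\gamma n$ and $\eta=2C_2\varepsilon/d$. For large $n$ we have $\eta\le1/2$. If a protocol on $M$ copies has error probability at most $\delta$, then Lemmas~\ref{lem:sufficient} and~\ref{lem:bc} give
\[
e^{-2\eta M}\le(1-\eta)^M\le4\delta(1-\delta)\le\delta^{1/10}.
\]
The last inequality holds because $4\delta^{9/10}(1-\delta)$ is increasing on $(0,1/3]$ and is less than $1$ at $\delta=1/3$. Consequently,
\[
M\ge\frac{d\,\log(1/\delta)}{40\,C_2\,\varepsilon}.\qedhere
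\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hiding}]
Take $\lambda=\sqrt{2\log n}$ and $\rho=d^{-1}\sum_{\ell=1}^d\proj{\psi_\ell}$. By Proposition~\ref{pro:hard}, $\bra\psi\rho\ket\psi=\cO(n^{-2})$, and~\eqref{eq:sufficient} holds with $\eta=2C_2\log n/d$. Lemma~\ref{lem:sufficient} with $M=1$ and Lemma~\ref{lem:bc} bound the total variation distance by $\sqrt\eta=\cO(n^{-1/4}\log^{3/4}n)$.
\end{proof}

\section{Certification algorithm for general Hamiltonians}\label{sec:upper}

This section is independent of Section~\ref{sec:lower}. The algorithm has three ingredients:
\begin{enumerate}
\item a random subset that isolates one excitation of the error,
\item a product rotation that removes the single excitations of the target, and
\item measurements outside the subset that keep this rotation small.
\end{enumerate}
For $A\subseteq[n]$, let $\Pi_A$ be the projector onto the computational basis strings with exactly one $1$ in $A$. It acts only on the qubits in $A$, and $\Pi_\emptyset=0$.

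\subsection{Randomized subset selection}

Let $J=\lceil\log_2n\rceil+1$. Choose $k$ uniformly from $\{0,\dots,J-1\}$, and place each qubit in $A$ independently with probability $2^{-k}$.

\begin{lemma}[Isolation]\label{lem:isolation}
For this distribution of $A$,
\[
\frac1{6J}\big(I-\proj{0^n}\big)\ \preceq\ \E_A\Pi_A\ \preceq\ \frac9J\,I.
\]
\end{lemma}

\begin{proof}
The operator $J\,\E_A\Pi_A$ is diagonal and vanishes on $\ket{0^n}$. On a string of weight $w\ge1$, its value is
\[
h(w)=\sum_{k=0}^{J-1}w2^{-k}(1-2^{-k})^{w-1},
\]
with the convention $0^0=1$. The term $k=\lceil\log_2w\rceil$ is at least $\frac12(1-1/w)^{w-1}\ge1/(2e)>1/6$.

For the upper bound, the term $k=0$ is at most $1$. For $k\ge1$, put $x_k=w2^{-k}$. The $k$-th term is at most $2x_ke^{-x_k}\le2\min\{x_k,1/x_k\}$. Summing the two geometric series gives $h(w)\le1+2(2+2)=9$.
\end{proof}

\subsection{Removing single excitations}

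A product basis with no single-excitation amplitudes exists for every state~\cite{CHS00}. We need a quantitative version, in which the rotation is controlled by the amplitudes being removed.

\begin{lemma}[Small nulling rotation]\label{lem:null}
Let $\chi$ be a vector on the qubits in $A$ with $\|\chi\|\le1/10$. There is a tensor product $U$ of single-qubit unitaries such that
\[
\Pi_AU^\dagger\big(\ket{0^A}+\ket\chi\big)=0,\qquad
\|\Pi_A(U^\dagger-I)\|_\op\le4\|\Pi_A\chi\|.
\]
\end{lemma}

\begin{proof}
The case $A=\emptyset$ is trivial. Otherwise, identify the range of $\Pi_A$ with $\C^A$. For $\theta\in\C^A$, define
\[
X(\theta)=\sum_{j\in A}\big(\theta_j\ket1\!\bra0_j-\bar\theta_j\ket0\!\bra1_j\big),\qquad U(\theta)=e^{X(\theta)}.
\]
Then $X(\theta)$ is anti-Hermitian and $U(\theta)$ is a product unitary.

Let $v\in\C^A$ be a vector of weight one. The vector $X(\theta)v$ has amplitude $-\sum_j\bar\theta_jv_j$ on $\ket{0^A}$, amplitude $\theta_jv_k+\theta_kv_j$ on the string with ones at $j\ne k$, and no other components. Hence $\|X(\theta)v\|^2\le3\|\theta\|^2\|v\|^2$. Since $\|(U(\theta)-I)v\|\le\|X(\theta)v\|$, taking adjoints gives
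\begin{equation}\label{eq:rotation}
\|\Pi_A(U(\theta)^\dagger-I)\|_\op\le2\|\theta\|.
\end{equation}

Put $b=\|\Pi_A\chi\|$, and suppose that $\|\theta\|\le2b\le1/5$. The $j$-th coordinate of $\Pi_AU(\theta)^\dagger\ket{0^A}$ is $-c_j\theta_j$, where
\[
c_j=\frac{\sin|\theta_j|}{|\theta_j|}\prod_{k\ne j}\cos|\theta_k|\ \in\ \big[1-\|\theta\|^2/2,\ 1\big].
\]
Consider the continuous map $F(\theta)=\theta+\Pi_AU(\theta)^\dagger(\ket{0^A}+\ket\chi)$. By~\eqref{eq:rotation},
\[
\|F(\theta)\|\le\tfrac12\|\theta\|^3+b+2\|\theta\|\|\chi\|\le\tfrac{b}{25}+b+\tfrac{2b}{5}\le2b.
\]
By Brouwer's theorem, $F$ has a fixed point $\theta$ in the ball of radius $2b$. Then $U=U(\theta)$ satisfies the first claim, and~\eqref{eq:rotation} gives the second.
\end{proof}

\subsection{Certifying states near a product state}

\begin{proposition}[Near-product targets]\label{pro:near}
Let $\psi$ be an $n$-qubit unit vector with $\|\psi-\phi\|\le1/100$ for a known product unit vector $\phi$. There is a one-copy protocol that measures each qubit once in an orthonormal basis, never rejects $\psi$, and rejects every state $\rho$ with probability at least
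\[
\frac{1-\bra\psi\rho\ket\psi}{20J}.
\]
\end{proposition}

\begin{proof}
After local changes of basis, assume $\phi=\ket{0^n}$. Write $\psi=\ket{0^n}+\chi$, where $\|\chi\|\le\xi:=1/100$. Draw $A$ as in Lemma~\ref{lem:isolation}, and let $B=[n]\setminus A$. Define
\[
b_A=\|\Pi_A\chi\|,\qquad D=\frac{I}{\xi^2}+\frac{\Pi_A}{b_A^2},
\]
omitting the second term of $D$ if $b_A=0$. The operator $D$ acts only on $A$, and $\bra\chi D\ket\chi\le2$.

\medskip\noindent\textit{Measuring $B$.}
Measure the qubits of $B$ in order, each in a basis of the form $(\ket0\pm e^{i\alpha}\ket1)/\sqrt2$. To choose $\alpha$, let $\chi'$ be the contraction of $\chi$ with the outcome vectors seen so far, and let $\chi'_\pm$ be its contractions with the two new basis vectors. The quantities $\bra{\chi'_\pm}D\ket{\chi'_\pm}$ sum to $\bra{\chi'}D\ket{\chi'}$. Their difference is continuous in $\alpha$ and changes sign when $\alpha$ increases by $\pi$. We choose an $\alpha$ for which they are equal.

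The possible outcome vectors $u_y$, for $y\in\{\pm\}^B$, form an orthonormal basis on $B$. For an $n$-qubit vector $v$, write
\[
v_y=2^{|B|/2}(\bra{u_y}\otimes I_A)v.
\]
With $\E_y$ denoting the uniform average, orthonormality gives
\begin{equation}\label{eq:parseval}
\E_y\|v_y\|^2=\|v\|^2,\qquad\E_y\|\Pi_Av_y\|^2=\|\Pi_Av\|^2.
\end{equation}
Our choice of bases ensures that $\psi_y=\ket{0^A}+\chi_y$ and $\bra{\chi_y}D\ket{\chi_y}\le2$ for every $y$. Therefore
\[
\|\chi_y\|\le\sqrt2\,\xi,\qquad\|\Pi_A\chi_y\|\le\sqrt2\,b_A.
\]
If $b_A=0$, the second bound follows from~\eqref{eq:parseval} instead.

\medskip\noindent\textit{Measuring $A$.}
Let $U_y$ be the product unitary given by Lemma~\ref{lem:null} for $\chi_y$. Measure $A$ in the basis $\{U_y\ket z:z\in\{0,1\}^A\}$, and reject exactly when $z$ has weight one.

Let $R\succeq0$ be the rejection operator of the whole test. Then
\[
\bra vR\ket v=\E_A\E_y\|\Pi_AU_y^\dagger v_y\|^2.
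\]
By the choice of $U_y$, this vanishes at $v=\psi$. Hence $R\psi=0$.

\medskip\noindent\textit{Rejection probability.}
Let $v$ be a unit vector orthogonal to $\psi$. Then $|\braket{0^n|v}|=|\braket{\chi|v}|\le\xi$. Lemma~\ref{lem:null} gives $\|\Pi_A(U_y^\dagger-I)\|_\op\le4\sqrt2\,b_A$. Using $\|f+g\|^2\ge\frac12\|f\|^2-\|g\|^2$, we obtain
\[
\|\Pi_AU_y^\dagger v_y\|^2\ge\tfrac12\|\Pi_Av_y\|^2-32\,b_A^2\,\|v_y\|^2.
\]
Average over $y$ using~\eqref{eq:parseval}, and then over $A$ using both bounds of Lemma~\ref{lem:isolation}. This gives
\[
\bra vR\ket v\ \ge\ \frac12\E_A\|\Pi_Av\|^2-32\,\E_A\|\Pi_A\chi\|^2\ \ge\ \frac1J\left(\frac{1-\xi^2}{12}-288\,\xi^2\right)\ \ge\ \frac1{20J}.
\]
Together with $R\psi=0$, this shows that $R\succeq(I-\proj\psi)/(20J)$.
\end{proof}

\subsection{Putting everything together}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{SingleQubitCert}$(H_0,H,\Lambda,\varepsilon,\delta)$}
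\label{alg:main}
\KwIn{A description of $H_0$, access to $e^{-itH}$, and parameters $\Lambda,\varepsilon,\delta$.}
\KwOut{\textsf{ACCEPT} or \textsf{REJECT}.}
Set $t\gets1/(100\Lambda)$ and $N\gets\lceil40J\log(1/\delta)/(t\varepsilon)^2\rceil$\;
\For{$r=1$ \KwTo $N$}{
Prepare a product $\phi$ of independent, uniformly random Pauli eigenstates\;
Apply $e^{-itH}$\;
Run the test of Proposition~\ref{pro:near} with target $\psi=e^{-itH_0}\phi$\;
\If{the test rejects}{\Return \textsf{REJECT}}
}
\Return \textsf{ACCEPT}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\|e^{-itH_0}\phi-\phi\|\le t\Lambda=1/100$, Proposition~\ref{pro:near} applies in every round. If $H=H_0$, no round rejects.

Suppose now that $\Delta=H-H_0$ satisfies $\|\Delta\|_F\ge\varepsilon$. As in~\cite{FKM26}, we compute the average infidelity from the Pauli expansion
\[
W=e^{itH_0}e^{-itH}=\sum_Pw_PP.
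\]
For our input distribution, $\E_\phi[\bra\phi P\ket\phi\bra\phi Q\ket\phi]=3^{-|P|}\mathbf 1[P=Q]$. Since $\sum_P|w_P|^2=1$,
\begin{equation}\label{eq:infidelity}
\E_\phi\big[1-|\bra\phi W\ket\phi|^2\big]=\sum_P\big(1-3^{-|P|}\big)|w_P|^2\ \ge\ \frac23\sum_{P\ne I}|w_P|^2.
\end{equation}
The last sum is the probability of a non-identity outcome in Bell sampling of $W$, the type of statistic used in~\cite{LS25}. Our test thus recovers an $\Omega(1/\log n)$ fraction of that signal without Bell pairs or a simulation of $H_0$.

To bound the sum, differentiate $e^{isH_0}e^{-isH}$ to obtain
\[
W-I=-i\int_0^te^{isH_0}\Delta e^{-isH}\,ds.
\]
The operator norm bounds give $\|e^{isH_0}\Delta e^{-isH}-\Delta\|_F\le2s\Lambda\|\Delta\|_F$. Hence
\[
\|W-I+it\Delta\|_F\le t^2\Lambda\|\Delta\|_F.
\]
Because $\Delta$ is traceless, the traceless part of $W$ has normalized Frobenius norm at least $t(1-t\Lambda)\|\Delta\|_F\ge0.99\,t\varepsilon$. By~\eqref{eq:infidelity}, the average infidelity is at least $t^2\varepsilon^2/2$.

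Each round therefore rejects with probability at least $t^2\varepsilon^2/(40J)$. The rounds are independent, so all $N$ of them accept with probability at most $\delta$. The total evolution time is
\[
Nt=\cO\!\left(\frac{\Lambda\log n\,\log(1/\delta)}{\varepsilon^2}\right).\qedhere
\]
\end{proof}

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:code} (Nondegenerate codes)}\label{app:code}

\begin{proof}
Let $k=\lfloor n/2\rfloor$, let $C$ be a uniformly random $n$-qubit Clifford unitary, and put $\ket{R_x}=C\ket{0^k}\ket x$ for $x\in\{0,1\}^{n-k}$.

For a fixed Pauli string $P\ne I$, the operator $C^\dagger PC$ is, up to sign, a uniformly random non-identity Pauli string. If it contains $\sigma_1$ or $\sigma_2$ on one of the first $k$ qubits, then $\bra{R_x}P\ket{R_y}=0$ for all $x,y$. This fails with probability
\[
\frac{2^k4^{n-k}-1}{4^n-1}\le2^{-k}.
\]
The number of Pauli strings of weight at most $n/20$ is
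\[
\sum_{w\le n/20}\binom nw3^w\le60^{n/20}\Big(1+\frac3{60}\Big)^n\le(60e)^{n/20}\le2^{0.37n}.
\]
For large $n$, a union bound shows that some $C$ works for all of them.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:matrices} (At most two directions can be avoided)}\label{app:matrices}

\begin{proof}
Let all entries of $G_1,\dots,G_n$ be independent standard Gaussians.

\medskip\noindent\textit{Norms.}
Each $\|G_j\|_{\mathrm{Frob}}^2$ is chi-squared with $3d$ degrees of freedom, so it exceeds $4d$ with probability $e^{-\Omega(d)}$. Since $d/\log n\to\infty$, the first property holds with probability $1-o(1)$.

\medskip\noindent\textit{A fixed subspace.}
A $3\times3$ standard Gaussian matrix is almost surely invertible. Hence there is a constant $b>0$, depending only on $\gamma$, such that its least singular value $s_{\min}$ is below $2b$ with probability at most $\gamma/4$.

Fix an isometry $W\in\R^{d\times3}$. The matrices $G_jW$ are independent $3\times3$ standard Gaussian matrices. By Hoeffding's inequality,
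\begin{equation}\label{eq:hoeffding}
\Pr\Big[\#\{j:s_{\min}(G_jW)<2b\}>\gamma n/2\Big]\le e^{-\gamma^2n/8}.
\end{equation}

\medskip\noindent\textit{All subspaces.}
The isometries lie in the unit ball of the operator norm on $\R^{d\times3}$. By the usual volume bound, they contain a net of radius $b/(2\sqrt d)$ and size at most $(1+4\sqrt d/b)^{3d}=e^{o(n)}$. For large $n$ we can therefore fix matrices $G_j$ that satisfy the first property and avoid the event in~\eqref{eq:hoeffding} at every point of the net.

Replacing an isometry $W$ by a nearest net point changes each $G_jW$ by at most $b$ in operator norm. Thus, for \emph{every} isometry $W$, all but at most $\gamma n/2$ indices $j$ satisfy $s_{\min}(G_jW)\ge b$.

\medskip\noindent\textit{Eigenvalues.}
Let $m$ be as in the second property. Let $\lambda_3$ be the third smallest eigenvalue of $S(m)$, and let the columns of $W$ be orthonormal eigenvectors for the three smallest eigenvalues. The exceptional indices contribute at most $\gamma n/2$ to $\str(m)$. Therefore
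\[
3\lambda_3\ \ge\ \Tr\big(W^{\mathsf T}S(m)W\big)=\sum_j\big|(G_jW)^{\mathsf T}m_j\big|^2\ \ge\ b^2\Big(\str(m)-\frac{\gamma n}2\Big)\ \ge\ \frac{b^2\gamma n}2.
\]
The second property follows with $\kappa=b^2\gamma/6$.
\end{proof}

\end{document}
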